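# Learning Stein's Lemma from Public Data: Unknown Links in Non-interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian covariates, Stein's lemma shows that the direction of a non-linear regression can be read from one mean vector, whatever the link function is. Wang, Hu, Zhang, Gaboardi and Xu built non-interactive locally private (NLDP) estimators on this fact, using public unlabeled data to recover a scalar factor. For other covariates their estimators are biased. We ask whether public data can supply the Stein identity itself.

We show that it can, for every covariate density that is continuous almost everywhere, and without estimating the density. This gives a one-round $\epsilon$-LDP estimator of the direction for an unknown, possibly non-monotone link. For error $\alpha$ in dimension $p$, arbitrary mixtures of non-degenerate log-concave distributions need $O(p^3\epsilon^{-2}\alpha^{-2})$ private and $O(p^3\alpha^{-2})$ public samples. Gaussian mixtures need $O(p^2\epsilon^{-2}\alpha^{-2})$ private samples, which is optimal, and $\tilde O(p\alpha^{-2})$ public samples.

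We also show that the public data must be available before the users report. A server that learns the covariate distribution exactly, but only afterwards, needs $\exp(\Omega(\min\{p,\alpha^{-1/3}\}))$ users, even for monotone links and nearly Gaussian log-concave covariates. Our estimator is not computationally efficient, and we prove an exponential statistical query lower bound for designing the reports.

## 1. Introduction

Generalized Linear Models (GLMs) and non-linear regressions both assume that the response depends on the covariates through one linear form. The function applied to this form is often chosen for convenience, and one would like the estimated direction not to depend on that choice.

**Single-index model.** A record $(x,y)\in\mathbb R^p\times[-1,1]$ satisfies
$$\mathbb E[y\mid x]=f(\langle x,w^*\rangle),\qquad \|w^*\|_2=1. \tag{1}$$
The link $f$ and the density $P$ of $x$, called the design, are unknown. The normalization loses nothing, since $f$ absorbs the length of $w^*$. The goal is to estimate $w^*$.

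In the NLDP model each user holds one record and sends one randomized message. Methods that alternate between fitting $f$ and fitting $w^*$ therefore cannot be run directly. For $x\sim\mathcal N(0,\Sigma)$ they are not needed, because Stein's lemma gives
$$\mathbb E[y\,\Sigma^{-1}x]=\mathbb E[f'(\langle x,w^*\rangle)]\,w^*. \tag{2}$$
Wang et al. (2023) estimate the left side privately. They then use a known link and public unlabeled data to find the scalar on the right. The first step needs no knowledge of the link, but it depends on the special form of the design. For their sub-Gaussian designs the error bound does not go below order $p^{-1/2}$, and they ask for consistent estimators.

The map $x\mapsto\Sigma^{-1}x$ in (2) is determined by the design, and the design is exactly what unlabeled data describe. This suggests a different use for them. **Can polynomially many public unlabeled points produce a replacement for this map, so that (2) holds for a non-Gaussian design and any link? Is such a use of public data necessary?**

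We answer both questions affirmatively. Table 1 lists the resulting bounds.

| Method | Link | Design | Private samples | Public samples |
|---|---|---|---|---|
| Wang et al. (2023) | known | Gaussian | $\tilde O(p^3\epsilon^{-2}\alpha^{-2})$ | $O(p\alpha^{-2})$ |
| Wang et al. (2023), $\ell_\infty$ error $\alpha\gtrsim p^{-1/2}$ | known | bounded sub-Gaussian | $\tilde O(p^2\epsilon^{-2}\alpha^{-2})$ | $O(p^2\alpha^{-2})$ |
| This paper | unknown | Gaussian mixture | $\Theta(p^2\epsilon^{-2}\alpha^{-2})$ | $\tilde O(p\alpha^{-2})$ |
| This paper | unknown | log-concave mixture | $O(p^3\epsilon^{-2}\alpha^{-2})$ | $O(p^3\alpha^{-2})$ |
| This paper | unknown | a.e. continuous density | $O_P(\epsilon^{-2}\alpha^{-2})$ | $O_P(\alpha^{-2})$ |
| This paper, lower bound | unknown | log-concave | $e^{\Omega(\min\{p,\alpha^{-1/3}\})}$ | unlimited, after the reports |

*Table 1: Samples needed for error $\alpha$. Link and conditioning parameters are treated as constants, and $O_P$ hides a constant depending on the design. Only the first two rows come with polynomial-time algorithms.*

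Our contributions are the following.

1. We construct an exact Stein identity with a bounded feature map for every almost everywhere continuous density. The bound is $O(p)$ for log-concave mixtures and $O(\sqrt p)$ for Gaussian mixtures.
2. We learn such an identity from $m$ unlabeled points, with error of order $m^{-1/2}$ on single-index functions. This gives the upper bounds in Table 1. For a known link we also recover the length of the parameter. For the continuous designs and the links covered here, this answers the consistency question of Wang et al.
3. We prove that the private sample complexity is optimal in terms of the bound on the feature map.
4. We prove that public data used only in post-processing cannot give polynomial sample complexity. A protocol with polynomially many users needs $\tilde\Omega(p\alpha^{-2})$ public points in advance. Polynomially many statistical queries to the design cannot replace them.

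## 2. Related Work

**NLDP with public data.** Without public data, Dagan and Feldman (2020) prove exponential lower bounds for large-margin classification and convex linear models. Daniely and Feldman (2019) learn large-margin halfspaces with unlabeled data by separating the label-dependent part of the gradient. Their margin-complexity lower bound for distribution-free classification also permits unlabeled queries after the label-dependent ones are fixed. Su, Xu and Wang (2022) learn halfspaces by labeling public points with a private classifier. These algorithms, like those of Wang et al. (2023), work with a specified loss or link. We know of no earlier NLDP estimator with polynomial sample complexity for an unknown link and general log-concave designs.

**Link-free estimation.** Identity (2) is due to Brillinger (1982). Li and Duan (1989) extend the proportionality to designs with linear conditional means, and Erdogdu, Bayati and Dicker (2019) give the approximate version used by Wang et al. For other designs, $\Sigma^{-1}x$ can be replaced by a weighted score function. This is average derivative estimation (Härdle and Stoker, 1989; Powell, Stock and Stoker, 1989; Newey and Stoker, 1993), and Definition 2 below is its basic identity. The classical estimators need a density whose smoothness grows with $p$. Tian (2026) fits the score with the help of unlabeled data. We do not estimate a score.

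**Techniques.** Our convex program is a form of the balancing weights of Zubizarreta (2015) and Hirshberg and Wager (2021). The latter stress that such weights can work without approximating the population weights well. Balancing weights are computed jointly from the covariates of the labeled sample, which are private here. We extend them to new points by the leave-one-out device of Haussler, Littlestone and Warmuth (1994). We analyze the extension by adapting the forward and reverse martingale argument of Aden-Ali et al. (2023).

Theorem 8 follows the Fisher information method of Barnes, Chen and Özgür (2020). Theorem 9 hides a low-dimensional distribution inside a Gaussian, as in Diakonikolas, Kane and Stewart (2017), and uses the correlation argument of Feldman et al. (2017). Its new ingredient is an oscillation in the design that combines with an oscillation in the link to imitate a rotation of $w^*$.

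## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and assume $p\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Local privacy).** A randomizer $Q$ is $(\epsilon,\delta)$-LDP if $\Pr(Q(r)\in E)\le e^\epsilon\Pr(Q(r')\in E)+\delta$ for all records $r,r'$ and events $E$. We omit $\delta$ when it is zero. A protocol is non-interactive if all randomizers are fixed before any message is received.

**Our model.** There are $n$ users with independent records from (1). Independently, there are public points $z_1,\dots,z_m$ drawn from $P$. The randomizers may depend on the public points.

For a function $g$ of bounded variation, put $\|g\|_{BV}=|g(-\infty)|+\mathrm{TV}(g)$, so that $\sup|g|\le\|g\|_{BV}$. Let
$$\mathcal F_V=\{f\in C^1(\mathbb R):\ \|f\|_{BV}\le V,\ \|f'\|_{BV}\le V\}.$$

**Assumption 1.** The link belongs to $\mathcal F_V$, and $\mathbb E f'(\langle x,w^*\rangle)\ge\mu>0$.

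The class contains the logistic and probit links, as well as non-monotone ones. The second condition says that the scalar in (2) does not vanish. It also fixes the sign of $w^*$.

**Definition 2 (Stein pair).** Let $L,K\ge1$ and $0<\eta<1$. Functions $S:\mathbb R^p\to\mathbb R^p$ and $\rho:\mathbb R^p\to[0,1]$ form an $(L,K,\eta)$-Stein pair for $P$ if
$$\|S\|\le L,\qquad \mathbb E[SS^T]\preceq KI,\qquad \mathbb E\rho\ge1-\eta,$$
and, for every bounded $C^1$ function $F$ with bounded gradient,
$$\mathbb E[S(x)F(x)]=\mathbb E[\rho(x)\nabla F(x)]. \tag{3}$$

One may always take $K=L^2$. Under (1), identity (3) makes $\mathbb E[yS(x)]$ a multiple of $w^*$. The weight $\rho$ gives up a small part of the design so that $S$ can be bounded, as privacy requires.

## 4. Privately Estimating Single-Index Models

### 4.1 Existence of Stein Pairs

Define the eroded density $P_h(x)=\inf_{\|u\|<h}P(x+u)$.

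**Lemma 1.** If $0<h\le1$ and $\int P_h\ge1-\eta$, then $P$ has a $(1/h,1/h^2,\eta)$-Stein pair.

**Lemma 2.** Let $0<\eta<1$ and $0<\sigma\le1$. The design has an $(L,K,\eta)$-Stein pair in each of the following cases.

1. $P$ is continuous almost everywhere. Here $L$ and $K$ are finite and depend on $P$ and $\eta$.
2. $P$ is a mixture of log-concave distributions, each with covariance at least $\sigma^2I$. Here $L=36p/(\sigma\eta)$ and $K=L^2$.
3. $P$ is a mixture of Gaussians, each with covariance at least $\sigma^2I$. Here $L=2\sqrt p/(\sigma\eta)$ and $K=L^2/p$.

The mixtures may have infinitely many components, with arbitrary means. For example, case 3 includes any random vector perturbed by $\mathcal N(0,\sigma^2I)$ noise.

Discrete designs cannot be included in general. On $\{-1,1\}^2$, all directions $(\cos a,\sin a)$ with $0<a<\pi/4$ order the four points in the same way. With an unknown link these directions cannot be distinguished, even without privacy.

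### 4.2 Learning a Stein Pair

The pair in Lemma 1 depends on all level sets of $P$, which we cannot afford to estimate. However, we need (3) only for functions of one linear form. We first enforce these equations on a finite sample.

For points $z=(z_1,\dots,z_k)$, consider the convex program
$$\min_{s,r}\ \sup_{\|w\|=1,\ f\in\mathcal F_1}\Big\|\frac1k\sum_{j=1}^k\big[s_jf(\langle z_j,w\rangle)-r_jf'(\langle z_j,w\rangle)w\big]\Big\| \tag{4}$$
subject to $\|s_j\|\le L$, $0\le r_j\le1$ and $\frac1k\sum_jr_j\ge1-\eta$. Let $D(z)$ be its value. We always select the minimizer of least Euclidean norm. This minimizer is unique, so permuting the points permutes the solution in the same way.

To evaluate the weights at a new point $x$, we add $x$ to the sample and solve again. Let $(S_k(x),\rho_k(x))$ be the last pair $(s_k,r_k)$ in the solution for $(z_1,\dots,z_{k-1},x)$. With $J=\{k:m/2<k\le m\}$, define
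$$\hat S(x)=\frac1{|J|}\sum_{k\in J}S_k(x),\qquad \hat\rho(x)=\frac1{|J|}\sum_{k\in J}\rho_k(x). \tag{5}$$
Below, $\mathbb E_x$ averages over a fresh $x\sim P$ with the public points held fixed.

**Theorem 3 (Learned Stein's lemma).** Suppose that $P$ has an $(L,K,\eta)$-Stein pair and $m\ge p\log(p+1)$. For every unit vector $w$ and every $f\in\mathcal F_V$,
$$\mathbb E\,\Big\|\mathbb E_x\big[\hat S(x)f(\langle x,w\rangle)\big]-\mathbb E_x\big[\hat\rho(x)f'(\langle x,w\rangle)\big]\,w\Big\|^2\le\frac{CV^2(L^2+pK)}{m}.$$
Moreover, $\zeta=(1-\eta-\mathbb E_x\hat\rho(x))_+$ satisfies $\mathbb E\zeta^2\le C/m$.

The theorem does not say that $\hat S$ is close to $S$. The population pair serves only to certify that (4) has a small value.

### 4.3 The Private Estimator

Each user evaluates (5) locally. The rest is private mean estimation, for which we use a variant of the randomizer of Duchi, Jordan and Wainwright (2018).

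> **Algorithm 1: NLDP estimation with a learned Stein pair**
>
> **Input:** private records, public points, and parameters $\epsilon,L,\eta$.
>
> 1. The server sends $z_1,\dots,z_m$ to the users.
> 2. User $i$ computes $u_i=y_i\hat S(x_i)/L$.
> 3. User $i$ draws $g_i\sim\mathcal N(0,I_p)$, then draws $b_i\in\{-1,1\}$ with mean $\tanh(\epsilon/2)\,\|u_i\|\,\mathrm{sign}\langle g_i,u_i\rangle$, and sends $(g_i,b_i)$.
> 4. The server computes $\hat v=\dfrac{L\sqrt{\pi/2}}{n\tanh(\epsilon/2)}\sum_{i=1}^nb_ig_i$.
>
> **Output:** $\hat w=\hat v/\|\hat v\|$.

**Theorem 4.** Algorithm 1 is non-interactive and $\epsilon$-LDP for every value of the public data.

**Theorem 5.** Let Assumption 1 hold, and let $P$ have an $(L,K,\eta)$-Stein pair with $\eta\le\mu/(2V)$. If $0<\epsilon\le1$ and $m\ge p\log(p+1)$, then
$$\mathbb E\|\hat w-w^*\|^2\le\frac C{\mu^2}\left(\frac{pL^2}{n\epsilon^2}+\frac{V^2(L^2+pK)}m\right).$$

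Substituting Lemma 2 gives the upper bounds in Table 1, for root mean squared error $\alpha$. In particular, the order $p^3\epsilon^{-2}\alpha^{-2}$ that Wang et al. obtain for one Gaussian and a known link holds for log-concave mixtures and an unknown link.

### 4.4 Known Links

When the link is known, the length of the parameter is meaningful. It can be found from a weighted version of the scalar equation of Wang et al., under a monotonicity condition analogous to theirs.

**Assumption 2.** We have $\mathbb E[y\mid x]=f(b^*\langle x,w^*\rangle)$, where $\|w^*\|=1$ and $0<b_0\le b^*\le1$. In addition:

- $f\in\mathcal F_V\cap C^2$ is known, and $|f''(t)|\le V$ and $|tf''(t)|\le V$ for all $t$.
- $\mathbb E[xx^T]\preceq I$.
- The function $\ell(b)=b\,\mathbb Ef'(b\langle x,w^*\rangle)$ satisfies $\ell'\ge M>0$ on $[0,1]$.

After running Algorithm 1, the server takes $m$ further public points $z_j'$. It chooses $\hat b\in[0,1]$ to minimize $\big|\hat\ell(b)-\|\hat v\|\big|$, where
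$$\hat\ell(b)=\frac bm\sum_{j=1}^m\hat\rho(z'_j)f'(b\langle z_j',\hat w\rangle).$$

**Corollary 6.** Let Assumption 2 hold, and let $P$ have an $(L,K,\eta)$-Stein pair with $\eta\le Mb_0/(4V)$. For $\epsilon$ and $m$ as in Theorem 5,
$$\mathbb E\|\hat b\hat w-b^*w^*\|^2\le C(V,M,b_0)\left(\frac{pL^2}{n\epsilon^2}+\frac{L^2+pK}m\right).$$

**Remark 7.** For a known increasing link there is a simpler route. The GLM objective is convex and involves the labels only through $\mathbb E[yx]$, so the separation used by Daniely and Feldman (2019) applies. Corollary 6 does not require an increasing link, and Theorem 5 does not require a known one.

## 5. Lower Bounds

Throughout this section $y\in\{-1,1\}$, and every hard instance satisfies Assumption 1 with $V=3$ and $\mu=1/12$.

### 5.1 Private Samples

**Theorem 8.** Let $P=\mathcal N(0,\sigma^2I)$ with $\sigma\le1$, and let $f(t)=\frac12\tanh t$. Suppose both are known. For $0<\epsilon\le1$, every $\epsilon$-NLDP protocol satisfies
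$$\sup_{\|w^*\|=1}\mathbb E\|\hat w-w^*\|^2\ge c\min\Big\{1,\frac{p^2}{\sigma^2n\epsilon^2}\Big\}.$$

This design has $L=2\sqrt p/(\sigma\eta)$, so the second term equals $\eta^2pL^2/(4n\epsilon^2)$. For fixed $\eta$, the private term of Theorem 5 is thus optimal at every $L\ge2\sqrt p/\eta$.

### 5.2 Public Samples and Their Timing

We allow the server more information than our algorithm uses. A *two-stage protocol* proceeds as follows.

- **Before the reports.** The server sees $m$ public points. It may also make $T$ adaptive statistical queries. A query is a function $\phi:\mathbb R^p\to[-1,1]$, answered by an arbitrary number within $\tau$ of $\mathbb E_P\phi$. The server then chooses $n$ randomizers, each $(\epsilon,\delta)$-LDP.
- **After the reports.** The server is told $P$ exactly and outputs $\hat w$.

Computation and shared randomness are unrestricted.

Call an instance *regular* if its link is nondecreasing, it satisfies Assumption 1 with the constants above, and its design has the following properties. The design is centered and log-concave, with covariance between $I/2$ and $2I$. Its density is at most twice the standard Gaussian density. For every $\eta$ it has a $(C\sqrt p/\eta,\,C/\eta^2,\,\eta)$-Stein pair.

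**Theorem 9.** Let $\omega\ge C$, $p\ge C\omega^2$ and $\alpha\le c\,\omega^{-6}$. Suppose that a two-stage protocol satisfies
$$m\le\frac{c\,p}{\alpha^2\omega^8},\qquad \max\{m,\ ne^\epsilon,\ T/\tau\}\le e^{\omega^2/20},\qquad n\delta\le\frac1{10}.$$
Then, for some regular instance and some valid answers to the queries, $\Pr(\|\hat w-w^*\|\ge\alpha)>1/3$.

**Corollary 10.** Suppose that a two-stage protocol with $n\delta\le1/10$ has error less than $\alpha$ with probability at least $2/3$ on every regular instance.

1. If $m=0$, $p\ge C$ and $\alpha\le c$, then $\max\{ne^\epsilon,T/\tau\}\ge\exp(c\min\{p,\alpha^{-1/3}\})$.
2. Let $N\ge C$. If $\max\{ne^\epsilon,T/\tau\}\le N$, $p\ge C\log N$ and $\alpha\le c/\log^3N$, then
$$m\ge\min\Big\{N,\ \frac{c\,p}{\alpha^2\log^4N}\Big\}.$$

The two parts follow by taking $\omega^2=c\min\{p,\alpha^{-1/3}\}$ and $\omega^2=20\log N$, respectively.

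On regular instances, Theorem 5 needs only $n=O(p^2\epsilon^{-2}\alpha^{-2})$ and $m=O(p\alpha^{-2}+p\log p)$. Part 2 shows that this number of public points is optimal up to logarithmic factors in the stated range. Part 1 with $T=0$ shows that these points are worth exponentially more than exact knowledge of the design obtained after the round. Part 1 with $T>0$ rules out efficient statistical query methods for designing the reports. It is not a running-time lower bound for all algorithms.

## 6. Conclusion and Open Problems

The link-free property of Stein's lemma extends to general continuous designs. For log-concave mixtures, the feature map it requires can be learned from polynomially many unlabeled points. In one locally private round, the number of users is then polynomial if the reports can depend on those points, and exponential otherwise.

Two questions remain open. For log-concave designs, the dependence of the private sample size on the dimension lies between $p^2$ and $p^3$, and we do not know its exact order. Also, program (4) involves a supremum over all directions, and Corollary 10 suggests that this cannot be avoided in general. It would be useful to identify non-Gaussian families for which a Stein pair can be learned in polynomial time.

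## Appendix A. Background and Auxiliary Lemmas

We use the following standard results.

**(F1)** A real log-concave random variable with standard deviation $s$ has density at most $1/s$. It is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).

**(F2)** For any probability measure and $0<t<1$, the indicators of a class of VC dimension $d$ have an $L^2$ cover of radius $t$ and size at most $(2/t)^{Cd}$ (Vershynin, 2018, Section 8.3).

**(F3)** Let $0\in\mathcal T\subset\mathbb R^k$ lie in the centered ball of radius $r$, with Euclidean covering numbers $N(\mathcal T,s)$. For independent random signs $e_j$, Dudley's inequality gives
$$\Big(\mathbb E\sup_{t\in\mathcal T}\Big|\sum_je_jt_j\Big|^2\Big)^{1/2}\le Cr+C\int_0^r\sqrt{\log N(\mathcal T,s)}\,ds$$
(Vershynin, 2018, Section 8.1).

**(F4)** Independent positive semidefinite $d\times d$ matrices $X_j$ with $\|X_j\|\le B$ satisfy $\mathbb E\|\sum_jX_j\|\le2\|\sum_j\mathbb EX_j\|+B\log d$ (Tropp, 2015, Theorem 5.1.1).

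**(F5)** Consider a smooth statistical model on $[-r,r]^d$ whose Fisher information has trace at most $I_0$. The van Trees inequality with a product cosine-squared prior shows that every estimator has worst-case mean squared error at least $d^2/(I_0+\pi^2d/r^2)$ (Gill and Levit, 1995).

Let $\mathcal H$ consist of $\mathbb R^p$ and all open halfspaces. Its VC dimension is $O(p)$.

**Lemma 11.** Let $W:\mathbb R^p\to\mathbb R^d$, where $d\le p+1$, satisfy $\|W\|\le L$ and $\mathbb E[WW^T]\preceq KI$. For $k\ge\frac p2\log(p+1)$ independent points $z_j\sim P$, put
$$\Gamma=\sup_{H\in\mathcal H}\Big\|\frac1k\sum_jW(z_j)1_H(z_j)-\mathbb E[W1_H]\Big\|.$$
Then $\mathbb E\Gamma^2\le C(L^2+pK)/k$.

*Proof.* Write $W_j=W(z_j)$ and $r^2=\|\sum_jW_jW_j^T\|$. The set
$$\mathcal T=\{(\langle a,W_j\rangle1_H(z_j))_{j\le k}:\ \|a\|\le1,\ H\in\mathcal H\}$$
lies in the ball of radius $r$. Take a $t$-net of the vectors $a$, of size at most $(3/t)^d$. For each $a$ in the net, apply (F2) to the measure with weights proportional to $\langle a,W_j\rangle^2$. If these weights all vanish, one set suffices. This gives $N(\mathcal T,2tr)\le(3/t)^{Cp}$.

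By symmetrization, (F3) and (F4),
$$\mathbb E\Gamma^2\le\frac{Cp\,\mathbb Er^2}{k^2}\le\frac{Cp}{k^2}\big(kK+L^2\log(p+1)\big).$$
The assumption on $k$ finishes the proof. ∎

We will combine Lemma 11 with the following representation, valid for continuous $g$ of bounded variation:
$$g(\langle x,w\rangle)=g(-\infty)+\int1\{\langle x,w\rangle>t\}\,dg(t). \tag{6}$$
It shows that the empirical mean of $W(x)g(\langle x,w\rangle)$ is within $\|g\|_{BV}\Gamma$ of its expectation, simultaneously for all $w$ and $g$.

## Appendix B. Proof of LDP

The constraints in (4) hold for every input, so $\|u_i\|\le1$. The vector $g_i$ is independent of the record. Given $g_i$, each value of $b_i$ has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these bounds is $e^\epsilon$. No randomizer depends on another user's message. This proves Theorem 4. ∎

## Appendix C. Proofs in Section 4

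### C.1 Proof of Lemma 1

For $s>0$, let $A_s=\{P>s\}$, which has finite volume, and put
$$d_s(x)=\min\{1,\ \mathrm{dist}(x,A_s^c)/h\}.$$
This function is $(1/h)$-Lipschitz. Set its gradient to zero on the null set where it is not differentiable. Every point outside $A_s$ is a minimum of $d_s$, so
$$1\{P_h>s\}\le d_s\le1\{P>s\},\qquad \|\nabla d_s\|\le h^{-1}1\{P>s\}.$$
Where $P(x)>0$, define
$$\rho(x)=\frac1{P(x)}\int_0^\infty d_s(x)\,ds,\qquad S(x)=-\frac1{P(x)}\int_0^\infty\nabla d_s(x)\,ds,$$
and set both to zero elsewhere. Integrating the preceding inequalities over $s$ gives $0\le\rho\le1$, $\mathbb E\rho\ge\int P_h$ and $\|S\|\le1/h$.

Both $d_s$ and $\nabla d_s$ are integrable. Hence $-\int F\nabla d_s=\int d_s\nabla F$ for every $F$ in Definition 2. Integrating over $s$ proves (3). Fubini's theorem applies because $\int_0^\infty\mathrm{vol}(A_s)\,ds=1$. ∎

### C.2 Proof of Lemma 2

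**Part 1.** At each continuity point of $P$, we have $P_h\uparrow P$ as $h\downarrow0$. Monotone convergence gives $\int P_h\to1$, and Lemma 1 applies.

**Mixtures.** Suppose that component $\lambda$ has the pair $(S_\lambda,\rho_\lambda)$. Then $S(x)=\mathbb E[S_\lambda(x)\mid x]$ and $\rho(x)=\mathbb E[\rho_\lambda(x)\mid x]$ satisfy (3) for the mixture. By Jensen's inequality they have the same parameters. It therefore suffices to treat one component in parts 2 and 3.

**Part 2.** Translate $P$ to have mean zero. Take its upper semicontinuous version, with maximum $P_{\max}$ attained at $x_0$. Let $A=\{P\ge e^{-8p}P_{\max}\}$, a closed convex set. For $x\notin A$, log-concavity gives
$$P(x)\le e^{-4p}\sqrt{P(x)P_{\max}}\le e^{-4p}P\big((x+x_0)/2\big).$$
Thus $\Pr(x\notin A)\le(2e^{-4})^p<0.04$.

We claim that $A$ contains the open ball of radius $\sigma/4$ about the origin. Otherwise, by separation, $A$ misses a halfspace $\{\langle x,\theta\rangle\ge\sigma/4\}$ with $\|\theta\|=1$. By (F1) this halfspace has probability at least $1/e-1/4>0.1$, a contradiction.

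Put $t=\eta/(9p)$ and $h=t\sigma/4$. If $\|u\|<h$, then $u/t\in A$, and so
$$P(x+u)\ge P\Big(\frac x{1-t}\Big)^{1-t}P\Big(\frac ut\Big)^t\ge e^{-8pt}P\Big(\frac x{1-t}\Big).$$
It follows that $\int P_h\ge e^{-8pt}(1-t)^p\ge1-9pt=1-\eta$. Now apply Lemma 1.

**Part 3.** A Gaussian with covariance at least $\sigma^2I$ is a mixture of translates of $\mathcal N(0,\sigma^2I)$. For the latter density,
$$\int P_h\ge\mathbb E\exp\Big(-\frac{2h\|x\|+h^2}{2\sigma^2}\Big)\ge1-\frac{h\sqrt p}\sigma-\frac{h^2}{2\sigma^2}.$$
This is at least $1-\eta$ when $h=\sigma\eta/(2\sqrt p)$. The map $S$ from Lemma 1 commutes with rotations. Hence $\mathbb E[SS^T]$ is a multiple of the identity, and its trace is at most $L^2$. ∎

### C.3 Proof of Theorem 3

**Step 1: the value of the program.** Fix $k\in J$, and let $(S,\rho)$ be a Stein pair. The vector $W=(S,\rho)$ satisfies $\|W\|^2\le2L^2$ and $\mathbb E[WW^T]\preceq2KI$. Let $\Gamma$ be its deviation in Lemma 11.

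Try the weights $s_j=S(z_j)$ and $r_j=\rho(z_j)$. By (3), every average appearing in (4) has expectation zero. Applying (6) to $f$ and to $f'$ bounds the objective by $2\Gamma$.

The mean of the $r_j$ is at least $1-\eta-\Gamma$. We can therefore make the weights feasible by increasing some $r_j$ within $[0,1]$, with average increase at most $\Gamma$. Since $|f'|\le1$, the objective grows by at most $\Gamma$. Consequently
$$\mathbb E\,D(z_1,\dots,z_k)^2\le9\,\mathbb E\Gamma^2\le C(L^2+pK)/m. \tag{7}$$

**Step 2: passing to a fresh point.** Fix $w$ and $f\in\mathcal F_V$, and put
$$X_k=S_k(z_k)f(\langle z_k,w\rangle)-\rho_k(z_k)f'(\langle z_k,w\rangle)w.$$
Then $\|X_k\|\le2VL$. We condition $X_k$ in two ways.

First, let $Y_k=\mathbb E[X_k\mid z_1,\dots,z_{k-1}]$. The vector to be bounded in the theorem is exactly $|J|^{-1}\sum_{k\in J}Y_k$. The vectors $X_k-Y_k$ are martingale differences, so they are orthogonal in $L^2$.

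Second, let $\mathcal G_k$ be generated by the unordered multiset $\{z_1,\dots,z_k\}$ together with $z_{k+1},\dots,z_m$. Put $B_k=\mathbb E[X_k\mid\mathcal G_k]$. Given $\mathcal G_k$, the first $k$ points are in uniformly random order. Since the solution of (4) respects permutations, $B_k$ is the average in (4), evaluated at that solution and at $(w,f)$. As $f/V\in\mathcal F_1$,
$$\|B_k\|\le V\,D(z_1,\dots,z_k).$$

The $\sigma$-fields $\mathcal G_k$ decrease with $k$. Also, $X_k$ is symmetric in $z_1,\dots,z_{k-1}$, so it is $\mathcal G_{k-1}$-measurable. For $j<k$, the vector $X_k-B_k$ is thus $\mathcal G_j$-measurable, while $\mathbb E[X_j-B_j\mid\mathcal G_j]=0$. Hence the vectors $X_k-B_k$ are orthogonal as well.

Writing $Y_k=B_k+(X_k-B_k)-(X_k-Y_k)$, we obtain
$$\Big\|\frac1{|J|}\sum_{k\in J}Y_k\Big\|_{L^2}\le V\max_{k\in J}\|D(z_1,\dots,z_k)\|_{L^2}+\frac{4VL}{\sqrt{|J|}}.$$
Together with (7) and $|J|\ge m/2$, this proves the first claim.

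For the second claim, repeat the argument with $X_k=\rho_k(z_k)$. The average of the $Y_k$ is now $\mathbb E_x\hat\rho$, and feasibility gives $B_k\ge1-\eta$. Thus $\|\zeta\|_{L^2}\le2/\sqrt{|J|}$. ∎

### C.4 Proof of Theorem 5

For $u\ne0$ and standard Gaussian $g$, we have $\mathbb E[g\,\mathrm{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u/\|u\|$. Given the public data, $\hat v$ is therefore an average of independent vectors with mean $v=\mathbb E_x[\hat S(x)f(\langle x,w^*\rangle)]$. Since $\mathbb E\|b_ig_i\|^2=p$,
$$\mathbb E\|\hat v-v\|^2\le\frac{CpL^2}{n\epsilon^2}. \tag{8}$$

Let $\lambda=\mathbb E_x[\hat\rho(x)f'(\langle x,w^*\rangle)]$. Since $0\le\hat\rho\le1$ and $|f'|\le V$,
$$\lambda\ge\mu-V(\eta+\zeta)\ge\mu/2-V\zeta. \tag{9}$$
Put $\lambda'=\max\{\lambda,\mu/2\}$, so that $|\lambda'-\lambda|\le V\zeta$. Then
$$\|\hat w-w^*\|\le\frac{2\|\hat v-\lambda'w^*\|}{\lambda'}\le\frac4\mu\big(\|\hat v-v\|+\|v-\lambda w^*\|+V\zeta\big).$$
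Square, take expectations, and apply (8) and Theorem 3. ∎

### C.5 Proof of Corollary 6

Let $r^2=pL^2/(n\epsilon^2)+(L^2+pK)/m$. In this proof, $O(r)$ denotes a bound in $L^2$ with a constant depending on $V,M,b_0$.

The link $t\mapsto f(b^*t)$ belongs to $\mathcal F_V$, and its mean derivative is $\ell(b^*)\ge Mb_0$. Theorem 5 gives $\|\hat w-w^*\|=O(r)$. Define
$$\ell_\rho(b)=b\,\mathbb E_x[\hat\rho(x)f'(b\langle x,w^*\rangle)].$$
By (8) and Theorem 3, $\|\hat v-\ell_\rho(b^*)w^*\|=O(r)$. By (9), $\ell_\rho(b^*)\ge-V\zeta$. Hence $e_1:=\big|\|\hat v\|-\ell_\rho(b^*)\big|=O(r)$.

Condition on $\hat\rho$ and $\hat w$. Lemma 11 with $W=\hat\rho$, together with (6), bounds the deviation of $\hat\ell$ from its mean by $O(r)$, uniformly in $b$. This mean differs from $\ell_\rho$ by at most $V\,\mathbb E_x|\langle x,\hat w-w^*\rangle|\le V\|\hat w-w^*\|$. Hence $e_2:=\sup_b|\hat\ell(b)-\ell_\rho(b)|=O(r)$.

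The choice of $\hat b$ gives $|\ell_\rho(\hat b)-\ell_\rho(b^*)|\le2e_1+2e_2$. Since $|f'(t)+tf''(t)|\le2V$, we also have $\ell_\rho'\ge M-2V(\eta+\zeta)\ge M/2-2V\zeta$. Therefore
$$\tfrac M2|\hat b-b^*|\le2e_1+2e_2+2V\zeta=O(r).$$
Finally, $\|\hat b\hat w-b^*w^*\|\le|\hat b-b^*|+\|\hat w-w^*\|$. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Theorem 8

Let $d=p-1$ and $r=1/(2\sqrt d)$. For $\theta\in[-r,r]^d$, put $w(\theta)=(\sqrt{1-\|\theta\|^2},\theta)$. Its Jacobian $A$ satisfies $\|A\|^2\le4/3$. The score of one record is
$$s=\frac{yf'(\langle x,w\rangle)}{1+yf(\langle x,w\rangle)}A^Tx.$$
The scalar factor has absolute value at most one. Thus $\mathbb Es=0$ and $\mathbb E[ss^T]\preceq\frac43\sigma^2I$.

Let $\nu$ be the output law of an $\epsilon$-LDP randomizer on one fixed record. On input $(x,y)$, its output has a density $q(o\mid x,y)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\nu$. The Fisher information of the report has trace
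$$\int\frac{\|\mathbb E[(q(o\mid x,y)-1)s]\|^2}{\mathbb E\,q(o\mid x,y)}\,\nu(do)\le\tfrac43e^\epsilon(e^\epsilon-1)^2\sigma^2.$$
The inequality follows from Cauchy–Schwarz applied to $\langle a,s\rangle$ for each unit vector $a$.

The public points and shared randomness carry no information about $\theta$, and the reports are independent given them. The total trace is thus at most $Cn\epsilon^2\sigma^2$. By (F5), the risk is at least $d^2/(Cn\epsilon^2\sigma^2+4\pi^2d^2)$. ∎

### D.2 Proof of Theorem 9

Let $\gamma$ denote the standard Gaussian measure in the relevant dimension. We build two models on the plane with a common design, so that their difference oscillates rapidly. We then place the plane at random in $\mathbb R^p$.

**Step 1: the links.** Put $\beta=\omega^{-3}$ and
$$g(t)=\frac18\int_0^te^{-s^2/8}\,ds+\frac2\omega\sin\frac t\omega.$$
On $[-\omega,\omega]$, define $f_0(t)=g(t)+\beta\sin(\omega t)$ and $f_1(t)=g(t)$. Since $2\cos1>1$ and $\beta\omega=\omega^{-2}$, both links satisfy $f_i'(t)\ge\frac18e^{-t^2/8}$ on this interval. Moreover,
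$$\int_{-\omega}^\omega|f_i''|\le\frac14+\frac4{\omega^2}+2,\qquad f_i'(\pm\omega)=O(\omega^{-2}).$$
Extend each link by letting its derivative fall linearly to zero over one further unit on each side. For large $\omega$, the links are nondecreasing, belong to $\mathcal F_3$, and satisfy $|f_i|\le1/2$. Also $|g|\le1/2$ on $\mathbb R$.

**Step 2: the design.** Let $\theta_0=(1,0)$, and let $\theta_1\in\mathbb R^2$ be a unit vector with $\|\theta_0-\theta_1\|=2\alpha$. For $v\in\mathbb R^2$, define
$$\Delta(v)=g(\langle v,\theta_0\rangle)-g(\langle v,\theta_1\rangle),\qquad \psi(v)=-\frac2\beta\,\Delta(v)\sin(\omega v_1).$$
Let $B$ be the disc of radius $\omega$. Put $R=(1+\psi)1_B/Z$, where $Z$ is chosen so that $\int R\,d\gamma=1$.

The first three derivatives of $g$ are bounded by an absolute constant. On $B$, therefore, $\Delta$ and its first two derivatives are $O(\alpha\omega)$, and
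$$|\psi|\le C\alpha\omega^4,\qquad\|\nabla\psi\|\le C\alpha\omega^5,\qquad\|\nabla^2\psi\|\le C\alpha\omega^6.$$
Since $\alpha\le c\,\omega^{-6}$, we get $1+\psi>0$ and $\|\nabla^2\log(1+\psi)\|\le1$ on $B$. So $R\,d\gamma$ is log-concave. It is centered because $\psi$ is even. Using $\gamma(B^c)=e^{-\omega^2/2}$, we also get $0\le R\le2$ and
$$\chi^2:=\int(R-1)^2d\gamma\le C\big(\alpha^2\omega^8+e^{-\omega^2/2}\big). \tag{10}$$
By Cauchy–Schwarz, the variance of $R\,d\gamma$ in each direction is within $\sqrt3\,\chi\le1/2$ of one. Jensen's inequality then shows that each link has mean derivative at least $\frac18e^{-1/4}>1/12$.

For a $p\times2$ matrix $U$ with orthonormal columns, write $F_U(x)=F(U^Tx)$ for any function $F$ on the plane. Instance $(U,i)$ has design $P_U=R_U\,d\gamma$, link $f_i$ and direction $U\theta_i$. The design does not depend on $i$.

This design is the product of a planar log-concave law and a standard Gaussian. Apply Lemma 2 to each factor with $\eta/2$, obtaining pairs $(S_1,\rho_1)$ and $(S_2,\rho_2)$. Then $S=(\rho_2S_1,\rho_1S_2)$ and $\rho=\rho_1\rho_2$ form a $(C\sqrt p/\eta,C/\eta^2,\eta)$-Stein pair for the product. All the instances are therefore regular.

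**Step 3: cancellation.** Put $H(v)=\big(f_0(\langle v,\theta_0\rangle)-f_1(\langle v,\theta_1\rangle)\big)R(v)$, so that $|H|\le2$. The laws of a record under $(U,0)$ and $(U,1)$ differ by the signed measure
$$\tfrac y2\,H_U(x)\,\gamma(dx). \tag{11}$$
We have $H=G1_B/Z$, where
$$G=\big(\Delta+\beta\sin(\omega v_1)\big)(1+\psi)=\beta\sin(\omega v_1)+\Delta\cos(2\omega v_1)-\frac{2\Delta^2}\beta\sin(\omega v_1). \tag{12}$$
The slowly varying term $\Delta$, which records the change of direction, has cancelled. Every remaining term has an oscillating factor.

**Step 4: small correlations.** Let $(v,v')$ be jointly Gaussian, each standard in $\mathbb R^2$, with cross-covariance of norm at most $1/2$. We claim that
$$|\mathbb E[F(v)F(v')]|\le\kappa:=e^{-\omega^2/5}\qquad\text{for }F\in\{H,\ R-1\}. \tag{13}$$

The function $g$ is entire, and $|g(t+is)|\le C(1+|s|)e^{s^2/8}$ for real $t,s$. Let $\xi\sim\mathcal N(0,\frac34I_2)$, $A\in\{1,\Delta,\Delta^2\}$, $\lambda\in\{\omega,2\omega\}$ and $a\in\mathbb R^2$. Shifting the contour of integration in $\xi_1$ gives
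$$\big|\mathbb E[A(a+\xi)e^{i\lambda\xi_1}]\big|=e^{-3\lambda^2/8}\,\big|\mathbb EA(a+\xi+\tfrac34i\lambda\theta_0)\big|\le C\lambda^2e^{-3\lambda^2/8+9\lambda^2/64}.$$
Put $\kappa_0=\omega^5e^{-15\omega^2/64}$. By (12) and the definition of $\psi$, both $|\mathbb EG(a+\xi)|$ and $|\mathbb E\psi(a+\xi)|$ are at most $C\kappa_0$, uniformly in $a$.

Given $v'$, the vector $v$ is Gaussian with covariance at least $\frac34I_2$. Its conditional law is thus a mixture of laws of $a+\xi$. Hence
$$|\mathbb E[G(v)\mid v']|\le C\kappa_0,\qquad|\mathbb E[\psi(v)\mid v']|\le C\kappa_0.$$

On the whole plane, $|G|$ and $|\psi|$ are at most $C\omega^3$. Their restrictions to $B^c$ therefore have $L^2(\gamma)$ norm at most $C\omega^3e^{-\omega^2/4}\le C\kappa_0$. Since also $|\int\psi\,d\gamma|\le C\kappa_0$, we get $|Z-1|\le C\kappa_0$. It follows that $H-G/Z$ and $(R-1)-\psi/Z$ have $L^2(\gamma)$ norm at most $C\kappa_0$. As $|F|\le2$, we conclude that $|\mathbb E[F(v)F(v')]|\le C\kappa_0$. This proves (13) for large $\omega$, because $15/64>1/5$.

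**Step 5: a fixed query misses the plane.** Let $U$ be uniformly random. For any fixed $U'$, the spherical cap bound shows that each entry of $U^TU'$ exceeds $1/4$ in absolute value with probability at most $2e^{-p/32}$. Hence $\Pr(\|U^TU'\|>1/2)\le8e^{-p/32}$.

Fix $\phi:\mathbb R^p\to[-1,1]$ and $F\in\{H,R-1\}$. Let $\mathcal A$ be the set of $U$ with $\int\phi F_U\,d\gamma>\sqrt{2\kappa}$, and suppose it has positive probability. Draw $U,U'$ independently, each conditioned on $\mathcal A$. Cauchy–Schwarz and (13) give
$$2\kappa\le\big\|\mathbb E[F_U\mid\mathcal A]\big\|_{L^2(\gamma)}^2=\mathbb E\int F_UF_{U'}\,d\gamma\le\kappa+\frac{32e^{-p/32}}{\Pr(\mathcal A)}.$$
Apply the same argument to $-\phi$. Since $p\ge C\omega^2$,
$$\Pr_U\Big(\Big|\int\phi F_U\,d\gamma\Big|>\sqrt{2\kappa}\Big)\le\frac{64e^{-p/32}}\kappa\le e^{-p/40}. \tag{14}$$

**Step 6: the public points do not help.** Now let $\phi$ depend on the public points and on independent randomness. If the points were drawn from $\gamma$, independently of $U$, then (14) would still hold.

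Relative to that experiment, the true joint law of $U$ and the points has a likelihood ratio with second moment $(1+\chi^2)^m$. By (10) and the two bounds on $m$, this is at most $e^{p/80}$. By Cauchy–Schwarz, the event in (14) has true probability at most $e^{-p/160}$. Consequently
$$\mathbb E\Big|\int\phi F_U\,d\gamma\Big|\le\sqrt{2\kappa}+2e^{-p/160}\le2e^{-\omega^2/10}. \tag{15}$$

**Step 7: queries and reports.** Choose $U$ and $i\in\{0,1\}$ uniformly and independently. Answer a statistical query by $\int\phi\,d\gamma$ whenever this is valid, and by the true mean otherwise.

Compare this with a *reference run*, in which every answer is $\int\phi\,d\gamma$. In the reference run, all queries and randomizers depend only on the public points and the server's coins. Apply (15) with $F=R-1$, Markov's inequality and a union bound. The two runs differ with probability at most $2(T/\tau)e^{-\omega^2/10}$.

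Consider a randomizer $Q$ of the reference run, and let $\nu$ be its output law on one fixed record. Privacy gives a decomposition
$$Q(do\mid x,y)=q(o\mid x,y)\,\nu(do)+Q'(do\mid x,y),$$
where $0\le q\le e^\epsilon$ and $Q'$ is a nonnegative measure of mass at most $\delta$. To obtain it, take the first term to be the minimum of the measures $Q(\cdot\mid x,y)$ and $e^\epsilon\nu$.

Put $\phi_o(x)=e^{-\epsilon}\big(q(o\mid x,1)-q(o\mid x,-1)\big)\in[-1,1]$. By (11), the total variation distance between the laws of the report under $(U,0)$ and $(U,1)$ is at most
$$\frac{e^\epsilon}4\int\Big|\int\phi_oH_U\,d\gamma\Big|\,\nu(do)+\delta.$$
Drawing $o\sim\nu$ requires only the public points and independent randomness. So (15) bounds the expectation of this distance by $e^{\epsilon-\omega^2/10}+\delta$.

Given $U$, $i$, the public points and the coins, the reports are independent. The distance between the two laws of the full transcript is thus at most the sum of the individual distances. Even a server that is told $U$ after the reports identifies $i$ with probability at most
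$$\frac12+\frac n2\big(e^{\epsilon-\omega^2/10}+\delta\big)+\frac{2T}\tau e^{-\omega^2/10}\le\frac12+\frac1{20}+3e^{-\omega^2/20}<\frac23.$$
The two directions are $2\alpha$ apart, so an estimate with error less than $\alpha$ identifies $i$. The average probability of error at least $\alpha$ therefore exceeds $1/3$, and the same holds for some instance $(U,i)$. ∎
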